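\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sU}{\mathscr{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\title{The Second-Order Adjoint Process of a Neutral Stochastic\\ Functional Differential System Need Not Be a Semimartingale}
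\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the second-order adjoint process of a controlled neutral stochastic functional differential equation (NSFDE), that is, the matrix process which prices a spike variation of the diffusion. A control problem with deterministic coefficients, smooth in the state, is constructed in which this process is not a semimartingale and hence solves no backward stochastic differential equation. The size of the failure is determined for bounded linearized coefficients, a contractive neutral term and a square integrable Hessian. The mean variation over $N$ intervals is $O(\log N)$, and this order is attained. If the Hessian is a measure with square integrable total variation, the bound is $O(\sqrt{\log N})$, and no smaller order holds for all random coefficients. In this class the process is a semimartingale if the delay measures have densities, with respect to one deterministic measure, that are bounded in $L\log^\gamma L$ for some $\gamma>1/2$. This fails for $\gamma=1/2$.
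\end{abstract}

\section{Introduction}

Fix a horizon $T>0$ and a maximal delay $\delta\ge0$. Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\sF,\bP)$, with augmented filtration $\{\sF_t\}$, and write $E_t=E[\,\cdot\,|\sF_t]$. We are interested in minimizing
\begin{equation}\label{cost}
J(u(\cdot))=E\int_0^T l(t,X^t,u(t))\,dt
\end{equation}
over controls with values in a set $U\subseteq\bR^m$, where the $\bR^n$-valued state obeys the NSFDE
\begin{equation}\label{state}
\left\{
\begin{aligned}
&d\big[X(t)-g(t,X^t)\big]=b(t,X^t,u(t))\,dt+\sigma(t,X^t,u(t))\,dW(t),\quad t\in[0,T],\\
&X(t)=\phi(t),\quad t\in[-\delta,0],
\end{aligned}\right.
\end{equation}
and $X^t(r)=X(t-r)$ for $0\le r\le\delta$.

For convex $U$, Wei \cite{Wei} gave a maximum principle in terms of the solution $(Y,Z)$ of a neutral backward equation of Volterra type. The maximum condition involves this solution only through
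\begin{equation}\label{PQ}
P(t)=E_t\int_t^TY(s)\,ds,\qquad Q(t)=E_t\int_t^TZ(s,t)\,ds .
\end{equation}
Thus the first-order adjoint process $P$ is a semimartingale, even though the state may not be one. The argument represents the first derivatives of the coefficients by measures, and it assumes, as condition (A3), that these have densities with respect to fixed measures. Non-convex control sets are proposed for further study in \cite[Remark 6.2]{Wei}.

For non-convex $U$ one uses spike variations, and a matrix process $R$ enters the maximum condition. Without delay, $R$ solves a linear backward stochastic differential equation (BSDE), as Peng \cite{Peng} showed. Much work has gone into finding an equation for $R$ in systems with memory. Meng, Shi, Wang and Zhang \cite{MSWZ} treat a point delay and an exponentially weighted delay by a system of backward Volterra equations, building on Wang and Yong \cite{WY}. Guatteri and Masiero \cite{GM} allow delays given by fixed finite measures. For measures with square integrable densities they use a BSDE with Hilbert--Schmidt values; see also \cite{GMW}. For general measures they obtain the second-order process as a limit, and they note that they cannot identify a limiting BSDE. General path functionals are treated at first order by Hu and Peng \cite{HP} and by Liu, Song and Wang \cite{LSW}. To our knowledge, it has not been decided whether $R$ must be a semimartingale for such functionals.

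We show that it need not be. So the structure \eqref{PQ} does not extend to second order: in general $R$ is not of the form $E_t\int_t^TY_2(s)\,ds$ with $Y_2$ integrable, and it solves no BSDE, anticipated or not. We also measure the failure. Let $V_N(R)$ be the largest mean variation of $R$ over partitions into at most $N$ intervals. Two conditions matter. Condition (M) says that the Hessian of the Hamiltonian is a measure in its two time variables, with square integrable total variation. Condition (D$_\gamma$) says that the densities which (A3) assigns to the state equation are bounded in $L\log^\gamma L$. For bounded linearized coefficients, a contractive neutral term and a square integrable Hessian, Theorems \ref{upper} and \ref{lower} give the following.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
further assumptions & bound on $V_N(R)$ & sharpness\\ \hline
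none & $O(\log N)$ & attained with deterministic coefficients\\
(M) & $O(\sqrt{\log N})$ & no smaller order holds, even under (A3)\\
(M) and (D$_\gamma$), $\gamma>\frac12$ & $O(1)$; $R$ is a semimartingale & false for $\gamma=\frac12$
\end{tabular}
\end{center}
All the examples satisfy (A1)--(A3) of \cite{Wei}, with an arbitrarily small contraction constant. Those for the last two rows have random coefficients and a linear state equation whose only delay is in the neutral term. The last row also shows that $R$ is a semimartingale for state delays given by arbitrary fixed finite measures as in \cite{GM}, with or without a neutral term, when the second derivatives are bounded and the first-order adjoint processes are square integrable.

Several ideas are borrowed. Defining $R$ by a quadratic functional, without an equation, follows Du and Meng \cite{DuMeng}, Fuhrman, Hu and Tessitore \cite{FHT} and Wang \cite{Wang}. The rate $\log N$ is that of the triangle projection of Kwapie\'n and Pe\l czy\'nski \cite{KP}, and we use the dyadic method of Rademacher and Menshov. Our second example is modelled on the divergent rearrangements of Haar series due to Olevskii and Ul'yanov; see \cite{KS}. A maximal inequality of order $\sqrt{\log N}$ for rearranged martingale differences is due to Karagulyan \cite{Kar}. Here we need such an inequality for solutions of a linear equation with feedback, which need not have Gaussian tails, together with a bilinear estimate that loses no further factor.

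Section 2 fixes the notation and the assumptions. Section 3 defines $R$ and identifies it with the coefficient of a spike variation. The upper bounds are proved in Section 4, and the examples are built in Section 5.

\section{Preliminaries}

\subsection{Notations}

We write $|\cdot|$ for Euclidean norms and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and we put $W_0(t)=t$. In Sections 2--4 an interval is a set $I=(s,t]\subseteq(0,T]$. Its length is $|I|$, and $x(I):=x(t)-x(s)$ is the increment of a process $x$. Constants $C,c>0$ may change from line to line, but they never depend on a partition, an interval or an input process.

For $p\ge2$, let $\sS^p$ be the space of adapted left-continuous $\bR^n$-valued processes that vanish for $t\le0$ and satisfy
$$\|x\|_{\sS^p}:=\|x^*\|_p<\infty,\qquad x^*:=\sup_{t\le T}|x(t)|.$$
Let $\sU$ be the set of such processes with $x^*\le1$. For an adapted integrable process $R$ and $N\ge2$, define
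$$V_N(R):=\sup\Big\{\sum_{i=1}^{k}E\big|E_{t_{i-1}}[R(t_i)-R(t_{i-1})]\big|\ :\ 0=t_0<\dots<t_k=T,\ k\le N\Big\}.$$

We use the following standard facts.

\medskip
$\bullet$ The Burkholder--Davis--Gundy and Minkowski inequalities give, for $p\ge2$ and $0\le j\le d$,
\begin{equation}\label{BDG}
\Big\|\sup_{t\in I}\Big|\int_{\inf I}^t\beta\,dW_j\Big|\Big\|_p\le C\Big(\int_I\|\beta(s)\|_p^2\,ds\Big)^{1/2}.
\end{equation}

$\bullet$ (Kolmogorov's inequality.) Let $\Upsilon$ be a continuous process on an interval of length $\tau$, with values in a separable Banach space. If $\|\Upsilon(v)-\Upsilon(v')\|_8\le a|v-v'|^{1/4}$ for all $v,v'$, then, with an absolute constant,
\begin{equation}\label{Kol}
\Big\|\sup_{v,v'}|\Upsilon(v)-\Upsilon(v')|\Big\|_8\le Ca\tau^{1/4}.
\end{equation}
Without continuity, the same bound holds for the supremum over any finite set.

$\bullet$ (Grothendieck's theorem \cite[Theorem 2.1]{Pisier}.) For a bounded bilinear form $\cH$ on $C([-\delta,T];\bR^n)$ there is a probability measure $\mu$ with
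\begin{equation}\label{GT}
|\cH(x,y)|\le C\|\cH\|\,\|x\|_{L^2(\mu)}\|y\|_{L^2(\mu)} .
\end{equation}
Hence $\cH$ has a unique extension to bounded Borel functions that is continuous under bounded pointwise convergence, and the extension satisfies \eqref{GT}. We always use this extension.

$\bullet$ If $R$ is right-continuous in $L^1$ and $\sup_NV_N(R)<\infty$, then $R$ has a c\`adl\`ag modification, which is a semimartingale \cite{DM,Rao}. A deterministic semimartingale has finite variation \cite[Proposition I.4.28]{JS}.

\subsection{The Optimal Control Problem}

The coefficients in \eqref{cost}--\eqref{state} may be random and are progressively measurable. Let $(\bar X,\bar u)$ be an optimal pair. The assumptions of \cite{Wei} are as follows.

\medskip
(A1) The coefficients have bounded continuous Fr\'echet derivatives in $x\in C([0,\delta];\bR^n)$ and in $u$.

(A2) At $(x,u)=(0,0)$ the processes $b,\sigma,l$ are square integrable. Both $g$ and $g_x$ are continuous in $t$, and $\|g_x\|\le\kappa<1$.

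(A3) Along $(\bar X,\bar u)$, the measures on $[0,\delta]$ that represent $g_x,b_x,\sigma_x,l_x$ have densities with respect to probability measures that do not depend on $(t,\omega)$.

\medskip
Let $G(t,dr)$, $\Sigma_0(t,dr)$ and $\Sigma_1(t,dr),\dots,\Sigma_d(t,dr)$ represent the $x$-derivatives of $g$, of $b$ and of the columns of $\sigma$ along $(\bar X,\bar u)$. Given the first-order adjoint processes, set
$$H(t,x,u):=l(t,x,u)+\la Y(t),g(t,x)\ra+\la P(t),b(t,x,u)\ra+\la Q(t),\sigma(t,x,u)\ra .$$
The quadratic term in the expansion of the cost is governed by the Hessian
\begin{equation}\label{hess}
\cH(x,y):=\int_0^TH_{xx}(t,\bar X^t,\bar u(t))(x^t,y^t)\,dt .
\end{equation}
Sections 3 and 4 apply to any data $(G,\Sigma_j,\cH)$ with the following two properties, which are assumed throughout.

\medskip
(B1) $G,\Sigma_0,\dots,\Sigma_d$ are progressively measurable $n\times n$ matrix measures on $[0,\delta]$, with total variation bounded uniformly in $(t,\omega)$. As an operator from $C([0,\delta];\bR^n)$ to $\bR^n$, $G(t)$ has norm at most $\kappa<1$.

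(B2) $\cH$ is a random symmetric bilinear form on $C([-\delta,T];\bR^n)$, each $\cH(x,y)$ is $\sF_T$-measurable, and $E\|\cH\|^2<\infty$.

\medskip
Condition (B1) follows from (A1) and (A2). The form \eqref{hess} satisfies (B2) when the second derivatives are bounded and $(Y,Z)$ is square integrable. The Hessian of a terminal cost may be added to it. By a monotone class argument, $\cH(x,y)$ is also measurable for measurable processes $x,y$ with bounded paths.

The next two conditions are imposed only where stated.

\medskip
(M) $\cH(x,y)=\iint x(r)^\top\mathsf m(dr,dr')\,y(r')$ for a random matrix measure $\mathsf m$ whose total variation belongs to $L^2(\Omega)$.

(D$_\gamma$) There is a deterministic probability measure $\lambda$ on $[0,\delta]$ such that each of $G,\Sigma_0,\dots,\Sigma_d$ has a density $k(t,r)$ with respect to $\lambda$, and
$$\sup_{t,\omega}\int|k(t,r)|\log^\gamma\big(e+|k(t,r)|\big)\,\lambda(dr)<\infty .$$

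\begin{rmk}\label{cyl}
For the state equation, (A3) is the same as (D$_0$). Suppose that the coefficients depend on the path through finitely many integrals against fixed finite measures, as in \cite{GM}, with bounded second derivatives and square integrable first-order adjoint processes. Then the densities are bounded and $H_{xx}$ is a combination of product measures. So (M) and every (D$_\gamma$) hold.
\end{rmk}

\section{Second-Order Adjoint Process}

For an input $x\in\sS^p$, consider the linearized equation
\begin{equation}\label{lin}
\chi(t)-\int G(t,dr)\chi(t-r)=x(t)+\sum_{j=0}^d\int_0^t\!\!\int\Sigma_j(s,dr)\chi(s-r)\,dW_j(s),
\end{equation}
with $\chi(t)=0$ for $t\le0$. We first remove the neutral term. On bounded Borel functions vanishing for $t\le0$, define pathwise
$$(\cG x)(t):=\int G(t,dr)x(t-r),\qquad \cN:=\sum_{k\ge0}\cG^k,\qquad A_j(s)x:=\int\Sigma_j(s,dr)(\cN x)(s-r).$$
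By (B1), $(\cN x)(s)$ and $A_j(s)x$ are integrals of $x$ against matrix measures on $(0,s]$ of uniformly bounded total variation.

More generally, call a progressively measurable family $A'=(A_j'(s))_{0\le j\le d}$ of matrix measures on $(0,s]$ a \emph{kernel} if the supremum $\|A'\|$ of their total variations is finite. Put
$$(K_{A'}x)(t):=\sum_{j=0}^d\int_0^tA'_j(s)x\,dW_j(s),\qquad K:=K_A .$$
Iterating \eqref{BDG} gives $\|K^k\|\le C^k/\sqrt{k!}$ on $\sS^p$. So
$$S:=\sum_{k\ge0}K^k,\qquad L:=S-\mathrm{Id}=KS=SK$$
are bounded on every $\sS^p$, and \eqref{lin} is solved by $\chi=\cN Sx$. From $L=KS$ we get
\begin{equation}\label{Linc}
\|(Lx)(I)\|_p\le C|I|^{1/2}\|x\|_{\sS^p}.
\end{equation}

Set $\cE(x,y):=\cH(\cN Sx,\cN Sy)$. H\"older's inequality yields
\begin{equation}\label{Ebd}
\|\cE(x,y)\|_{4/3}\le C\|x\|_{\sS^8}\|y\|_{\sS^8}.
\end{equation}
Suppose that $x\in\sU$ vanishes on $[0,t]$, and that $\eta$ is an $\sF_t$-measurable scalar with all moments finite. Then $\eta$ commutes with each stochastic integral above, so
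\begin{equation}\label{loc}
L(\eta x)=\eta Lx,\qquad \cE(\eta x,y)=\eta\,\cE(x,y).
\end{equation}

\begin{defn}
The \emph{second-order adjoint process} is the symmetric matrix process $R$ given by
$$\la R(t)a,a'\ra=E_t\,\cE\big(a\one_{(t,T]},a'\one_{(t,T]}\big),\qquad a,a'\in\bR^n,\quad t\in[0,T].$$
\end{defn}

When $g=0$ and $\delta=0$, this is the usual formula for the solution of Peng's second adjoint equation, up to the sign convention. In general, $R$ is characterized by the following duality.

\begin{prop}\label{spike}
The process $R$ is right-continuous in $L^{4/3}$. Let $t<T$, let $\beta$ be a bounded progressively measurable $\bR^{n\times d}$-valued process, and let $\chi_\eps$ solve \eqref{lin} with the input $\rho_\eps=\int_0^{\cdot}\one_{(t,t+\eps]}\beta\,dW$. Then
$$E\,\cH(\chi_\eps,\chi_\eps)=E\int_t^{t+\eps}\operatorname{tr}\big[\beta(s)^\top R(t)\beta(s)\big]\,ds+o(\eps).$$
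No other integrable $\sF_t$-measurable symmetric matrix has this property for all $\beta$.
\end{prop}

\begin{proof}
Let $x_\eps,y_\eps$ be bounded in $\sS^{16}$, with $x_\eps=0$ outside $(t,t+\eps]$. We claim that
\begin{equation}\label{small}
\|\cE(x_\eps,y_\eps)\|_{4/3}\to0\qquad(\eps\downarrow0).
\end{equation}
The variation of $A_j(s)$ on $(t,t+\eps]$ tends to zero boundedly. So $Kx_\eps\to0$, and then $Lx_\eps=SKx_\eps\to0$, in $\sS^8$. It remains to consider $\cH(\cN x_\eps,\cN Sy_\eps)$. For each $\omega$, the function $x_\eps/(1+x_\eps^*)$ tends to zero boundedly and pointwise, and so does its image under $\cN$. By \eqref{GT},
$$\frac{\cH(\cN x_\eps,\cN Sy_\eps)}{(1+x_\eps^*)(1+(Sy_\eps)^*)}\to0$$
almost surely along any sequence $\eps\downarrow0$. This ratio is bounded by $C\|\cH\|$, so it tends to zero in $L^2$. H\"older's inequality gives \eqref{small}.

Right-continuity of $R$ follows from \eqref{small} and the right-continuity of the filtration. Next write $\eps^{-1/2}\rho_\eps=\eta_\eps\one_{(t+\eps,T]}+x_\eps$, where $\eta_\eps=\eps^{-1/2}\int_t^{t+\eps}\beta\,dW$ is bounded in every $L^p$ and $x_\eps$ is as above. By \eqref{small}, \eqref{loc} and right-continuity,
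$$\eps^{-1}E\,\cE(\rho_\eps,\rho_\eps)=E\la R(t+\eps)\eta_\eps,\eta_\eps\ra+o(1)=E\la R(t)\eta_\eps,\eta_\eps\ra+o(1).$$
The conditional It\^o isometry gives the expansion. For uniqueness, take $\beta$ equal on $(t,T]$ to an arbitrary bounded $\sF_t$-measurable matrix.
\end{proof}

\section{Variation of the Adjoint Process}

Fix a partition $0=t_0<\dots<t_N=T$ with $N\ge2$, and let $I_i=(t_{i-1},t_i]$. For $f,h\in\sU$ write $f_i=f\one_{I_i}$, $h_k=h\one_{I_k}$ and
$$\Theta(f,h):=\sum_{i<k}E\,\cE(f_i,h_k).$$
A \emph{dyadic block} of generation $q$ is a set $\{\nu2^q+1,\dots,(\nu+1)2^q\}$ of indices; terms with index above $N$ are read as zero.

We shall average over signs in two ways. Let $(x_\nu)$ and $(y_\nu)$ be finite families in $\sU$, each with pairwise disjoint time supports. Then $\sum\pm x_\nu$ and $\sum\pm y_\nu$ belong to $\sU$. Averaging $\cE(\sum\pm x_\nu,\sum\pm y_\nu)$ over a common choice of signs and using \eqref{Ebd}, we obtain
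\begin{equation}\label{sign1}
\Big|\sum_\nu E\,\cE(x_\nu,y_\nu)\Big|\le C .
\end{equation}
If $\cT:\sS^p\to L^p(\Omega;\bR^n)$ is bounded and linear, then $\sum|\cT x_\nu|^2$ is the average of $|\cT\sum\pm x_\nu|^2$, so
\begin{equation}\label{sign2}
\Big\|\Big(\sum_\nu|\cT x_\nu|^2\Big)^{1/2}\Big\|_p\le\|\cT\| .
\end{equation}

\begin{lem}\label{reduce}
We have
$$\sum_{i=1}^NE\big|E_{t_{i-1}}[R(t_i)-R(t_{i-1})]\big|\le C\Big(1+\sup_{f,h\in\sU}|\Theta(f,h)|\Big).$$
\end{lem}

\begin{proof}
Fix coordinate vectors $e,e'$, and let $\eta_i$ be the sign of $E_{t_{i-1}}\la(R(t_{i-1})-R(t_i))e,e'\ra$. By bilinearity, symmetry and \eqref{loc}, the expected absolute value of this variable is
$$E\,\cE(\eta_ie\one_{I_i},e'\one_{I_i})+\sum_{k>i}E\Big[\cE(\eta_ie\one_{I_i},e'\one_{I_k})+\cE(\eta_ie'\one_{I_i},e\one_{I_k})\Big].$$
Sum over $i$. The first terms are bounded by \eqref{sign1}, and the others form two values of $\Theta$.
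\end{proof}

Under (M), the bilinear quantity $\Theta$ is controlled by the first power of a linear maximal function. Define
$$\Lambda:=1+\sup_{f\in\sU}\ \sup_I\ |I|^{-1/4}\Big\|\max_{k\le N}\big|L(f\one_{(0,t_k]})(I)\big|\Big\|_8 .$$
This is finite by \eqref{Linc}.

\begin{lem}\label{product}
If (M) holds, then $|\Theta(f,h)|\le C\Lambda$ for all $f,h\in\sU$.
\end{lem}

\begin{proof}
Put $y_i=Lf_i$, $z_k=Lh_k$ and
$$\Xi(I,I'):=\sum_{i<k}y_i(I)\otimes z_k(I'),\qquad
\varphi(t):=\sup_{I,I'\subseteq(0,t]}\frac{\|\Xi(I,I')\|_8}{|I|^{1/4}|I'|^{1/4}} .$$
The function $\varphi$ is nondecreasing, and it is finite by \eqref{Linc}.

\textbf{Step 1}: Let $I\subseteq(0,s]$. Kolmogorov's inequality in the second variable gives
$$\Big\|\sup_{r\le s}|\Xi(I,(0,r])|\Big\|_8\le C\varphi(s)|I|^{1/4}.$$
A second application, to a process with values in the continuous functions on $[0,s]$, gives
$$\Big\|\sup_{r,r'\le s}|\Xi((0,r],(0,r'])|\Big\|_8\le C\varphi(s).$$
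For $r\in I_\nu$ we have
$$\sum_{i<k}y_i(I)\otimes h_k(r)=L(f\one_{(0,t_{\nu-1}]})(I)\otimes h(r),\qquad
\sum_{i<k}f_i(r)\otimes z_k(I)=f(r)\otimes L(h\one_{(t_\nu,T]})(I).$$
Since $Sh_k=h_k+z_k$, it follows that
\begin{equation}\label{mixed}
\Big\|\sup_{r\le s}\Big|\sum_{i<k}y_i(I)\otimes (Sh_k)(r)\Big|\Big\|_8\le C(\varphi(s)+\Lambda)|I|^{1/4}.
\end{equation}
The same bound holds for $\sum_{i<k}(Sf_i)(r)\otimes z_k(I)$.

Kolmogorov's inequality in $(\bR^n)^N$ with the maximum norm shows that $\|\max_k(L(f\one_{(0,t_k]}))^*\|_8\le C\Lambda$, and likewise for $h$. Also $|\sum_{i<k}f_i(r)\otimes h_k(r')|\le1$. Expanding both factors, we get
\begin{equation}\label{full}
\Big\|\sup_{r,r'\le s}\Big|\sum_{i<k}(Sf_i)(r)\otimes(Sh_k)(r')\Big|\Big\|_8\le C(\varphi(s)+\Lambda).
\end{equation}

\textbf{Step 2}: Let $\alpha(t):=(\int_0^t(\varphi(s)+\Lambda)^4ds)^{1/4}$ and $I,I'\subseteq(0,t]$. Suppose first that $I$ lies to the left of $I'$. Since $z_k=KSh_k$,
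$$\Xi(I,I')=\sum_{j=0}^d\int_{I'}\sum_{i<k}y_i(I)\otimes A_j(s)Sh_k\ dW_j(s).$$
Each $A_j(s)$ is a measure of bounded variation on $(0,s]$, so the integrand is controlled by \eqref{mixed}. By \eqref{BDG} and H\"older's inequality,
\begin{equation}\label{rect}
\|\Xi(I,I')\|_8\le C|I|^{1/4}|I'|^{1/4}\alpha(t).
\end{equation}
The case where $I'$ lies to the left of $I$ is the same.

If $I=I'=(v,v']$, It\^o's product rule gives two expressions of the kind just treated, with $(v,s]$ in place of the earlier interval. They obey the same estimate. There is also the bracket term
$$\sum_{j=1}^d\int_I\sum_{i<k}A_j(s)Sf_i\otimes A_j(s)Sh_k\ ds,$$
whose $L^8$ norm is at most $C|I|^{3/4}\alpha(t)$ by \eqref{full}. So \eqref{rect} holds again.

In general, cut $I$ and $I'$ at each other's endpoints. This leaves at most nine pairs of intervals, each pair equal or disjoint. Hence $\varphi(t)\le C\alpha(t)$, and Gronwall's inequality applied to $\varphi^4$ gives $\varphi(T)\le C\Lambda$.

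\textbf{Step 3}: Under (M), the form $\cH(\cN\cdot,\cN\cdot)$ is integration against a matrix measure whose total variation lies in $L^2$. Therefore $|\sum_{i<k}\cE(f_i,h_k)|$ is at most this total variation times the supremum in \eqref{full} with $s=T$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

We now estimate $\Lambda$. In the next two lemmas the constants do not depend on the kernel $A'$.

\begin{lem}\label{maximal}
Let $A'$ be a kernel with $\|A'\|\le1$, and put $L':=SK_{A'}$. For all $f\in\sU$ and all intervals $I$,
$$\Big\|\max_{k\le N}\big|L'(f\one_{(0,t_k]})(I)\big|\Big\|_8\le C|I|^{1/2}\sqrt{\log N}.$$
\end{lem}

\begin{proof}
Let $M_k:=K_{A'}(f\one_{(0,t_k]})$, so that $L'(f\one_{(0,t_k]})=M_k+LM_k$.

\textbf{Step 1}: The It\^o process $M_k$ has coefficients bounded by one. So there is $c>0$ with $E_{\inf D}\exp(c|M_k(D)|^2/|D|)\le2$ for every interval $D$. If $D_1,\dots,D_q$ are disjoint intervals of length $\tau$, successive conditioning gives $E\exp(c\sum_\nu|M_k(D_\nu)|^2/\tau)\le2^q$. A union bound over $k$ then yields
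\begin{equation}\label{gauss}
\Big\|\max_{k\le N}\Big(\sum_{\nu=1}^q|M_k(D_\nu)|^2\Big)^{1/2}\Big\|_{16}\le C\sqrt{\tau(q+\log N)} .
\end{equation}
The case $q=1$ is the required bound for $\max_k|M_k(I)|$.

\textbf{Step 2}: Let $\cD_\ell$ be the partition of $(0,T]$ into $2^\ell$ equal intervals, and let $D^-,D^+$ be the left and right halves of $D$. Put $\pi_\ell M:=\sum_{D\in\cD_\ell}M(\inf D)\one_D$. Then $\pi_0M_k=0$ and
$$\pi_{\ell+1}M_k-\pi_\ell M_k=\sum_{D\in\cD_\ell}M_k(D^-)\one_{D^+}.$$
By \eqref{loc},
$$L(\pi_{\ell+1}M_k-\pi_\ell M_k)(I)=\sum_{D\in\cD_\ell}\Psi_DM_k(D^-),$$
where the matrix $\Psi_D$ is defined by $\Psi_Da=L(a\one_{D^+})(I)$. It does not depend on $k$. By \eqref{sign2} and \eqref{Linc}, $\|(\sum_D|\Psi_D|^2)^{1/2}\|_{16}\le C|I|^{1/2}$. The Cauchy--Schwarz inequality and \eqref{gauss} now give, for every integer $\ell_0\ge0$,
$$\Big\|\max_k|(L\pi_{\ell_0}M_k)(I)|\Big\|_8\le C|I|^{1/2}\sum_{\ell<\ell_0}\big(1+\sqrt{2^{-\ell}\log N}\big)\le C|I|^{1/2}\big(\ell_0+\sqrt{\log N}\big).$$

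\textbf{Step 3}: Define $\cT x:=L(K_{A'}x-\pi_{\ell_0}K_{A'}x)(I)$. Summing the eighth powers of \eqref{BDG} over $\cD_{\ell_0}$, we find
$$\|K_{A'}x-\pi_{\ell_0}K_{A'}x\|_{\sS^8}\le C2^{-3\ell_0/8}\|x\|_{\sS^8}.$$
So $\cT:\sS^8\to L^8$ has norm at most $C|I|^{1/2}2^{-3\ell_0/8}$. Each set $\{1,\dots,k\}$ is a disjoint union of dyadic blocks, at most one from each generation. Applying \eqref{sign2} to each generation gives
$$\Big\|\max_k|\cT(f\one_{(0,t_k]})|\Big\|_8\le C|I|^{1/2}2^{-3\ell_0/8}\log N .$$
Take the least $\ell_0\ge0$ with $2^{3\ell_0/8}\ge\log N$. Then $\ell_0\le C\sqrt{\log N}$, and the three steps add up to the assertion.
\end{proof}

For a dominated kernel, the number of partition points can be replaced by the dominating mass.

\begin{lem}\label{dominated}
In Lemma \ref{maximal}, suppose also that $|A'_j(s)x|\le\int|x(s-r)|\,\nu(dr)$ for all $j,s,x$, where $\nu$ is a deterministic measure on $[0,\infty)$ of mass at most $\varrho$, and $\varrho\ge2$. Then
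$$\Big\|\max_{k\le N}\big|L'(f\one_{(0,t_k]})(I)\big|\Big\|_8\le C|I|^{1/4}\sqrt{\log\varrho}.$$
\end{lem}

\begin{proof}
For an interval $I'$ we have $|A_j'(s)(f\one_{I'})|^2\le|A_j'(s)(f\one_{I'})|\le\nu(s-I')$, and $\int\nu(s-I')\,ds\le\varrho|I'|$. Hence $\|L'(f\one_{I'})\|_{\sS^8}\le C(\varrho|I'|)^{1/2}$. Also $\|L'(f\one_{I'})(I)\|_8\le C|I|^{1/2}$, by \eqref{BDG} and \eqref{Linc}. Taking the geometric mean, we see that $\Upsilon(v):=L'(f\one_{(0,v]})(I)$ satisfies
$$\|\Upsilon(v)-\Upsilon(v')\|_8\le C|I|^{1/4}(\varrho|v-v'|)^{1/4}.$$
Divide $[0,T]$ into $N'=\lceil\varrho^2\rceil$ equal cells. By Lemma \ref{maximal}, the maximum of $|\Upsilon|$ over their endpoints has $L^8$ norm at most $C|I|^{1/2}\sqrt{\log\varrho}$. By \eqref{Kol}, the oscillation of $\Upsilon$ over the endpoints of one cell and the points $t_k$ in it has $L^8$ norm at most $C|I|^{1/4}(\varrho/N')^{1/4}$. Taking the maximum over the cells costs a factor $(N')^{1/8}$, and $\varrho^{1/4}(N')^{-1/8}\le1$.
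\end{proof}

\begin{thm}\label{upper}
Suppose that (B1) and (B2) hold. Then, for $N\ge2$:

(i) $V_N(R)\le C\log N$.

(ii) If (M) holds, then $V_N(R)\le C\sqrt{\log N}$.

(iii) If (M) holds and (D$_\gamma$) holds for some $\gamma>1/2$, then $V_N(R)\le C$, and $R$ has a modification which is a semimartingale.
\end{thm}

\begin{proof}
Refining a partition does not decrease the mean variation, so it suffices to consider partitions into exactly $N$ intervals. By Lemma \ref{reduce} we have to bound $\Theta$.

(i) Every pair $i<k$ belongs to exactly one dyadic block with $i$ in its left half and $k$ in its right half. The blocks of one generation contribute at most $C$ to $|\Theta|$, by \eqref{sign1}. There are $\lceil\log_2N\rceil$ generations.

(ii) Apply Lemma \ref{maximal} to a multiple of $A$, and then Lemma \ref{product}.

(iii) For $q\ge1$, let $G^{(q)}$ and $\Sigma_j^{(q)}$ be the restrictions of $G$ and $\Sigma_j$ to the sets where their densities have norm at most $\exp(2^q)$. By (D$_\gamma$), the discarded parts have total variation at most $C2^{-\gamma q}$. The operator $\cG_q$ associated with $G^{(q)}$ still has norm at most $\kappa$. Choose an integer $c_0\ge1$ with $\kappa^{c_0}\le2^{-\gamma}$, and define the kernels
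$$A^{(0)}:=0,\qquad A_j^{(q)}(s)x:=\int\Sigma_j^{(q)}(s,dr)\Big(\sum_{0\le k<c_0q}\cG_q^kx\Big)(s-r).$$
The resolvent identity and the geometric tail of the series give $\|A-A^{(q)}\|\le C2^{-\gamma q}$. Moreover, $A^{(q)}$ is dominated, in the sense of Lemma \ref{dominated}, by $\sum_{k=1}^{c_0q}\exp(k2^q)\lambda^{*k}$.

Thus $A^{(q)}-A^{(q-1)}$ is $C2^{-\gamma q}$ times a kernel to which Lemma \ref{dominated} applies with $\log\varrho\le Cq2^q$. Since $L=\sum_{q\ge1}SK_{A^{(q)}-A^{(q-1)}}$ in operator norm,
$$\Lambda\le1+C\sum_{q\ge1}2^{-\gamma q}\sqrt{q2^q}.$$
The series converges because $\gamma>1/2$. By Lemma \ref{product}, $V_N(R)$ is bounded. Finally, $R$ is right-continuous in $L^1$ by Proposition \ref{spike}, so it has a semimartingale modification.
\end{proof}

\section{Examples}

Each part of Theorem \ref{upper} is optimal, even under the assumptions of \cite{Wei}.

\begin{thm}\label{lower}
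Let $0<\kappa<1$, $T=\delta=3$, $d=m=1$, and let $U$ be $\{0,1\}$ or $[0,1]$. For each of (i)--(iii) below there is a problem \eqref{cost}--\eqref{state} having that property and the following ones. The coefficients have bounded $x$-derivatives of every order $\ge1$, the control $\bar u\equiv0$ is optimal, and (A1)--(A3), (B1), (B2) hold. The entry $R_{11}$ is a continuous deterministic function of unbounded variation. In particular, no semimartingale agrees with $R$ almost everywhere on $[0,T]\times\Omega$.

(i) The coefficients are deterministic, $G=\Sigma_0=\Sigma_1=0$, and $V_N(R)\ge c\log N$ for all large $N$. Moreover, $R_{11}$ has unbounded variation on every nontrivial subinterval of $[0,1]$.

(ii) The state equation is linear, (M) holds, and $\limsup_NV_N(R)/v_N=\infty$, where $v_N=o(\sqrt{\log N})$ is any positive sequence given in advance.

(iii) The state equation is linear, and both (M) and (D$_{1/2}$) hold.
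\end{thm}

The assertion about semimartingales follows from the one before it. A c\`adl\`ag process which agrees with $R_{11}$ almost everywhere agrees with it on all of $[0,T)$, and we shall see that $R_{11}$ has infinite variation on $[0,1]$.

In all the examples $\phi=0$, $b=0$, and the first coordinate of the state is
$$X_1(t)=\int_0^{t\wedge1}u(s)\,dW(s).$$
Let $\psi(z)=z/(1+z)$, so that $z-z^2\le\psi(z)\le z$ for $z\ge0$. If $\cB$ is a bounded nonnegative symmetric bilinear form, then $\psi(\cB(x,x))$ has bounded derivatives of all orders, because it is the function $1-(1+|\cdot|^2)^{-1}$ on a Hilbert space composed with a bounded linear map. At $x=0$ its gradient vanishes and its Hessian is $2\cB$.

The following lemma finds the exact optimality condition without any adjoint calculus.

\begin{lem}\label{exact}
Let $\cB$ be a deterministic bounded nonnegative symmetric bilinear form on the bounded Borel functions on $[0,1]$. Suppose that
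$$F(t):=\cB(\one_{(t,1]},\one_{(t,1]})$$
is continuous, and let $p$ be a continuous function on $[0,1]$. Suppose that the cost of every control is
$$J(u(\cdot))=E\int_0^1p(t)u(t)\,dt-E\psi(\zeta),$$
where $\zeta\ge0$, $E\zeta=E\cB(X_1,X_1)$ and $E\zeta^2\le CE(X_1^*)^4$. Then
\begin{equation}\label{exactspike}
\lim_{\eps\downarrow0}\eps^{-1}\big(J(\one_{(t,t+\eps]})-J(0)\big)=p(t)-F(t),\qquad 0\le t<1,
\end{equation}
and $\bar u\equiv0$ is optimal if and only if $p\ge F$ on $[0,1]$.
\end{lem}

\begin{proof}
Let $D$ run over a uniform partition of $(0,1]$. As the mesh tends to zero, the step processes $\sum_DX_1(D)\one_{(\sup D,1]}$ converge to $X_1$ uniformly on $[0,1]$, in mean square. The increments of $X_1$ are orthogonal, so
$$E\zeta=\lim\sum_DF(\sup D)\,E\int_Du^2\,dt=E\int_0^1Fu^2\,dt .$$
For the spike control, $E\zeta^2=O(\eps^2)$. This proves \eqref{exactspike} and the necessity of $p\ge F$. Conversely, $J(0)=0$, while $F\ge0$ and $u^2\le u$ give $J(u(\cdot))\ge E\int_0^1(p-F)u\,dt$.
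\end{proof}

In both constructions we shall find $R_{11}=-2F$ on $[0,1]$ and $R_{11}=0$ on $[1,3]$, whatever $p$ is. So Peng's inequality, which here reads $p+\frac12R_{11}\ge0$, is necessary and sufficient for optimality, and the irregular function is the exact threshold. For Theorem \ref{lower}, take $p$ to be any constant not less than $\max F$.

\subsection{A Deterministic Neutral Term}

\begin{proof}[Proof of Theorem \ref{lower}(i)]
\textbf{Step 1}: For $x\in L^2(0,1)$ let $\hat x_k=\sqrt2\int_0^1x(s)\cos(k\pi s)\,ds$. Put $N_j=2^{2^j}$ and
$$\Gamma_j:=\{k\in\mathbb N:\ N_{j-1}\le k\le N_j-N_{j-1}\},\qquad j\ge1 .$$
These sets are disjoint, and $k\mapsto N_j-k$ is an involution of $\Gamma_j$. By Bessel's inequality, the symmetric form
$$\cB(x,y):=\int_0^1xy\,ds+\sum_{j\ge1}\sum_{k\in\Gamma_j}\hat x_k\,\hat y_{N_j-k}$$
satisfies $0\le\cB(x,x)\le2\|x\|_{L^2}^2$.

Take $n=2$, a smooth $w\ge0$ supported in $[1,2]$ with integral one, and $a>0$. Define
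$$g(t,X^t)=\big(0,\ a\,w(t)\,\psi(\cB(X_1,X_1))\big)^\top,\qquad \sigma=\big(\one_{[0,1]}(t)u,\ 0\big)^\top,$$
$$l=\one_{[0,1]}(t)p(t)u-a^{-1}X_2(t),$$
where $\cB$ acts on the restriction of $X_1$ to $[0,1]$. For small $a$ we have $\|g_x\|\le\kappa$. For a fixed segment, $g$ is continuous in $t$. So is $g_x$, in norm, because $\cB$ is bounded on $L^2$ and translation is strongly continuous there. Thus (A1) and (A2) hold. Since $X_2(t)=aw(t)\psi(\cB(X_1,X_1))$, the cost has the form in Lemma \ref{exact} with $\zeta=\cB(X_1,X_1)$.

For $\bar u=0$ we have $\bar X=0$ and $G=\Sigma_0=\Sigma_1=0$, while $l_x$ is a constant point mass at $r=0$. So (A3) holds, and the adjoint equation of \cite{Wei} gives $Y\equiv(0,-1/a)^\top$ on $[0,T]$ and $Z=0$. Therefore $\cH(x,y)=-2\cB(x_1,y_1)$. As $\cN$ and $S$ are the identity, $R_{11}=-2F$ on $[0,1]$ and $R_{11}=0$ on $[1,3]$.

\textbf{Step 2}: The coefficients of $\one_{(t,1]}$ are $-\sqrt2\sin(k\pi t)/(k\pi)$. Hence
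$$F(t)=1-t+\sum_{j\ge1}F_j(t),\qquad F_j(t)=\sum_{k\in\Gamma_j}\frac{\cos((N_j-2k)\pi t)-\cos(N_j\pi t)}{\pi^2k(N_j-k)} .$$
Since $N_{j-1}=\sqrt{N_j}$,
$$s_j:=\sum_{k\in\Gamma_j}\frac1{\pi^2k(N_j-k)}=\frac2{\pi^2N_j}\sum_{k\in\Gamma_j}\frac1k\sim\frac{\log N_j}{\pi^2N_j}.$$
The absolute values of the coefficients of $F_j$ add up to $2s_j$, so $F$ is continuous. The coefficient of $\cos(N_j\pi t)$ in $F_j$ is $-s_j$.

Fix an open interval $O\subseteq(0,1)$ and a smooth $\vartheta\ge0$ with compact support in $O$ and integral one. Let $N=N_j$ be large. We integrate $F$ against $\vartheta(t)\cos(N\pi t)$ and use $\int\vartheta(t)\cos(q\pi t)\,dt=O(q^{-4})$.

$\bullet$ The term $1-t$ contributes $O(N^{-2})$.

$\bullet$ Except for $-s_j\cos(N\pi t)$, all terms of $F_1,\dots,F_j$ have frequencies of absolute value at most $N-\sqrt N$. Together they contribute $O(N^{-2})$.

$\bullet$ The functions $F_i$ with $i>j$ contribute $O(\sum_{i>j}s_i)=O(N^{-2}\log N)$.

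\noindent Consequently
\begin{equation}\label{fourier}
\int_0^1F(t)\vartheta(t)\cos(N\pi t)\,dt=-\tfrac12s_j+O(N^{-2}\log N).
\end{equation}

\textbf{Step 3}: The left side of \eqref{fourier} equals
$$\int_0^{1/N}\cos(N\pi s)\sum_{i=0}^{N-1}(-1)^i(F\vartheta)(s+i/N)\,ds .$$
So, for some $s\in(0,1/N)$, the alternating sum has absolute value at least $c\log N$. Since $N$ is even, this is a lower bound for the variation of $F\vartheta$ along the points $s+i/N$. Now $F$ is bounded, and $\vartheta$ is Lipschitz with compact support in $O$. Hence the variation of $F$ along those of the points that lie in $O$ is at least $c\log N-C$.

Thus $F$ has unbounded variation on $O$, and $V_{N_j+1}(R)\ge c\log N_j$ for large $j$. For $N_j<N\le N_{j+1}$ we have $\log N\le2\log N_j$, which gives the lower bound for all large $N$.
\end{proof}

\subsection{A Linear Neutral Term with a Random Delay}

In this example the neutral term reads the past in the successive gaps of the Cantor set. The noise which multiplies each reading also decides on which side of that gap the cost will later read the past.

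\begin{proof}[Proof of Theorem \ref{lower}(ii) and (iii)]
\textbf{Step 1}: Choose $\Delta_k>0$ with $\sum_{k\ge1}\Delta_k=1$, and $a_k\in(0,1]$ with $a_k\to0$. Let $\tau_0=1$ and $\tau_k=\tau_{k-1}+\Delta_k$. Define the continuous function
$$w(t):=\kappa a_k\sin\big(\pi(t-\tau_{k-1})/\Delta_k\big)\quad\text{on }(\tau_{k-1},\tau_k],\qquad w:=0\quad\text{outside }(1,2).$$
The variables $\xi_k:=\int_{\tau_{k-1}}^{\tau_k}w\,dW$ are independent centered Gaussians with
$$E\xi_k^2=\frac{\kappa^2a_k^2\Delta_k}{2},\qquad E\xi_k^+=\frac{\kappa a_k\sqrt{\Delta_k}}{2\sqrt\pi}.$$

Start from $D_0=[0,1]$. Let $O_k$ be the open middle third of $D_{k-1}$. Let $D_k$ be the closed right third of $D_{k-1}$ if $\xi_k>0$, and the closed left third otherwise. Then $O_k$ is determined by $\xi_1,\dots,\xi_{k-1}$, and it is uniformly distributed over the $2^{k-1}$ gaps of generation $k$ of the Cantor set. The intervals $D_k$ shrink to an $\sF_2$-measurable point $\theta$ of the Cantor set, whose law has no atoms. Write $m_k(x):=3^k\int_{O_k}x(r)\,dr$.

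Take $n=3$ and define
$$g(t,X^t)=\big(0,\ w(t)m_k(X_1),\ 0\big)^\top\quad\text{on }(\tau_{k-1},\tau_k],\qquad g=0\quad\text{outside }(1,2),$$
$$\sigma=\big(\one_{[0,1]}(t)u,\ 0,\ X_2(t)\big)^\top,\qquad
l=\one_{[0,1]}(t)p(t)u-\one_{(2,3]}(t)\,\psi\big((X_1(\theta)+X_3(t))^2\big).$$
These coefficients are progressively measurable, and $\|g_x(t)\|=w(t)\le\kappa$. The map $g_x$ is norm-continuous in $t$. Inside each $(\tau_{k-1},\tau_k)$ this is continuity of translation in $L^1$, and at every other point $w$ is continuous and vanishes. So (A1) and (A2) hold.

On $(\tau_{k-1},\tau_k]$, the only nonzero entry of $G(t,\cdot)$ has Lebesgue density $3^kw(t)$ on an interval of length $3^{-k}$. Also $\Sigma_0=0$, $\Sigma_1$ is a constant point mass at $r=0$, and $l_x=0$ along $\bar X=0$. Let $\lambda$ be the average of the unit mass at $0$ and the uniform distribution on $[0,3]$. Then (A3) holds, and
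\begin{equation}\label{Dg}
\text{(D$_\gamma$) holds whenever }\sup_ka_kk^\gamma<\infty .
\end{equation}
Here $Y=0$ and $Z=0$, and
$$\cH(x,x)=-2\int_2^3\big(x_1(\theta)+x_3(t)\big)^2dt ,$$
so (B2) and (M) hold.

\textbf{Step 2}: For $t\ge2$ the state satisfies $X_3(t)=\sum_k\xi_km_k(X_1)$. For a bounded Borel function $x$ on $[0,1]$, put
$$\cB(x,x):=E\Big(x(\theta)+\sum_{k\ge1}\xi_km_k(x)\Big)^2 .$$
The series is a stochastic integral over $[1,2]$ whose integrand is bounded by $\sup|x|$. The sequence $(\xi_k)$ is independent of $\sF_1$, and $X_1$ is $\sF_1$-measurable. So the cost has the form in Lemma \ref{exact} with $\zeta=(X_1(\theta)+X_3(2))^2$.

Since the state equation is linear, the solution of \eqref{lin} with the input $(\one_{(t,3]},0,0)^\top$ is given by the same formulas, with $\one_{(t,3]}$ in place of $X_1$. Hence $R_{11}=-2F$ on $[0,1]$ and $R_{11}=0$ on $[1,3]$. The function $F$ is continuous, because $\one_{\{\theta>t\}}$ and $\sum_k\xi_km_k(\one_{(t,1]})$ are continuous in $t$ as elements of $L^2(\Omega)$. Expanding the square, we get
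$$F(t)=\bP(\theta>t)+\sum_kE\xi_k^2\cdot E\big[m_k(\one_{(t,1]})^2\big]+2F_0(t),$$
$$F_0(t):=E\Big[\one_{\{\theta>t\}}\sum_k\xi_km_k(\one_{(t,1]})\Big].$$
The first two terms of $F$ are nonincreasing and take values in $[0,1]$.

Let $O=(\alpha,\beta)$ be a gap of generation $k$. Almost surely $\one_{\{\theta>\alpha\}}=\one_{\{\theta>\beta\}}$. Distinct gaps are disjoint, so $m_i(\one_{(\alpha,\beta]})$ is zero for $i\ne k$ and equals $\one_{\{O_k=O\}}$ for $i=k$. On the event $\{O_k=O\}$, which is independent of $\xi_k$, we have $\theta>\alpha$ exactly when $\xi_k>0$. Therefore
$$F_0(\alpha)-F_0(\beta)=E\big[\one_{\{O_k=O\}}\xi_k^+\big]=2^{-(k-1)}E\xi_k^+ .$$
Sum over all gaps of generation at most $q$. Their endpoints divide $[0,3]$ into fewer than $2^{q+1}$ intervals, so
\begin{equation}\label{gaps}
V_{2^{q+1}}(R)\ge V_{2^{q+1}}(R_{11})\ge\frac{2\kappa}{\sqrt\pi}\sum_{k=1}^qa_k\sqrt{\Delta_k}-4 .
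\end{equation}

\textbf{Step 3}: For (iii), take $a_k=k^{-1/2}$ and $\Delta_k$ proportional to $1/(k\log^2(k+1))$. Then (D$_{1/2}$) holds by \eqref{Dg}. The right side of \eqref{gaps} tends to infinity, since $\sum_k1/(k\log(k+1))=\infty$.

For (ii), choose integers $0=q_0<q_1<\cdots$ with $q_i\ge2q_{i-1}$ and
$$2^{-3i/2}\sqrt{q_i/2}\ \ge\ i\,\big(1+v_{2^{q_i+1}}\big).$$
This is possible because $v_N=o(\sqrt{\log N})$. For $q_{i-1}<k\le q_i$, set $a_k=2^{-i}$ and $\Delta_k=2^{-i}/(q_i-q_{i-1})$. Then $\sum_{k\le q_i}a_k\sqrt{\Delta_k}\ge2^{-3i/2}\sqrt{q_i/2}$. By \eqref{gaps}, both $V_N(R_{11})$ and $V_N(R)/v_N$ tend to infinity along $N=2^{q_i+1}$.
\end{proof}

\begin{rmk}
The obstruction is specific to second order. Replace $\cH$ in the definition of $R$ by a random linear functional with square integrable norm. The proof of Lemma \ref{reduce} then writes the mean variation of each component as the value of a bounded linear functional at one element of $\sU$. So the first-order analogue of $R$ has bounded mean variation without any form of (A3).
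\end{rmk}

\begin{rmk}
Theorem \ref{lower} does not exclude a maximum principle for non-convex $U$; in the examples Peng's inequality is exact. It shows that, under (A1)--(A3) and any amount of smoothness in the state, the matrix process in that inequality cannot always be obtained from a BSDE or from a formula like \eqref{PQ}. Condition (M) together with (D$_\gamma$) for some $\gamma>1/2$ restores the semimartingale property, and neither condition does so alone.
\end{rmk}

\end{document}
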